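# Mesh-Independent Branch-and-Cut for Total Variation Trust-Region Subproblems in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch-and-cut trees for the binary trust-region subproblems of integer optimal control with total variation regularization on two-dimensional grids. We ask whether a fixed accuracy in the underlying control subproblem can be certified with a number of nodes that does not grow under mesh refinement. We prove that it can, uniformly in the cost vector, the previous control and the trust-region radius. The trees branch on the capacity used in a set of cells and contain cutting planes derived from fully connected graphs. The proof rests on a dichotomy for the fractional component of the linear relaxation: either it can be rounded cheaply, or its residual graph carries many long intersecting paths. Neither ingredient of the trees can be dropped. On a grid of side length $N$, branching on single cells may need $2^{\Omega(N)}$ nodes despite the cutting planes, and arbitrary branching without them may need $\Omega(N)$ nodes.

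## 1 Introduction

This article is about the integer programs

$$
\min_d\ \sum_{v\in V}c_vd_v+\alpha\sum_{uv\in E}|x_u+d_u-x_v-d_v|
\quad\text{s.t.}\quad x+d\in\{0,1\}^V,\quad \sum_{v\in V}|d_v|\le\Delta .
\tag{TR-IP}
$$

Here $(V,E)$ is the grid graph with $N$ columns and $M\le N$ rows, $x\in\{0,1\}^V$, $c\in\mathbb R^V$, $\alpha>0$ and $\Delta\in\mathbb N$. These programs are the discretized subproblems of the trust-region method of [2, 3] for binary controls. The last inequality is called the capacity constraint.

In one dimension, (TR-IP) is a shortest-path problem [4]. For two dimensions, Manns and Severitt [1] show that a vertex solution of the linear relaxation has at most one fractional component. They derive cutting planes from fully connected graphs and from bounding boxes, and they branch on single cells. Their tools give substantial speedups, but the run times still grow quickly with $N$. Later work treats domain decomposition [5], augmentation algorithms [6], and randomization and further solver improvements [7]. Branch-and-bound in function space has been developed for one-dimensional domains [8]. For the related planar bisection problem there is a bicriteria approximation scheme [9], which relaxes the balance constraint. To our knowledge, no bound that is independent of the mesh is known for branch-and-cut trees of (TR-IP).

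On a mesh of width $1/N$, the objective of the control subproblem is, up to a constant, that of (TR-IP) divided by $N$. A fixed tolerance $\varepsilon\alpha$ in the former thus becomes $\varepsilon\alpha N$ in the latter. The integrality gap can be of order $\alpha N$, so the root relaxation does not meet such a tolerance. This leads to our question: *can the tools of [1] be arranged so that the number of nodes needed for accuracy $\varepsilon\alpha N$ depends on $\varepsilon$ alone?*

**Contribution.** We answer the question in the affirmative. Every instance has a tree of accuracy $\varepsilon\alpha N$ with $2^{\operatorname{poly}(1/\varepsilon)}$ nodes, and it can be constructed in polynomial time per node (Theorem 3). We assume no bound on $c$ or on the total variation of $x$, and the capacity constraint is not relaxed. We make two changes to the method of [1]. We branch on the capacity used in a set of cells, and we allow arbitrary sets and paths in the cutting plane from a fully connected graph.

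We also give one control subproblem whose discretizations show that both ingredients are needed (Theorem 4). Any rule that branches on single cells needs $2^{\Omega(N)}$ nodes, even with both classes of cutting planes from [1]. Without cutting planes, even general disjunctions need $\Omega(N)$ nodes.

Several ideas come from elsewhere. Bounding a cut by routing a complete graph is classical [10] and has been used in branch-and-bound for graph partitioning [11]. Our dichotomy is in the spirit of the planar grid theorem [12] and its directed variants [13]. Its proof uses layers and fundamental cycles as in [14], and circulations obtained from dual distances as in [15]. We also use dependent random choice [16]. The lower bounds adapt the parity example of [17] and the half-integral points of [18]. General results on the benefit of combining branching and cutting are given in [19].

**Structure of the remainder.** Section 2 defines the trees. Section 3 analyzes the fractional component. Section 4 constructs the mesh-independent tree, and Section 5 proves the lower bounds. We conclude in Section 6.

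**Notation.** Elements of $V$ are called cells. Each edge $uv$ has two arcs, $(u,v)$ and $(v,u)$. For a vector $b$ and an index set $S$ we write $b(S)=\sum_{i\in S}b_i$. For arc capacities $r$, the total capacity of the arcs from $S$ to $T$ is $r(S,T)$. The shortest-path distance for edge lengths $\beta\ge0$ is $\operatorname{dist}_\beta$. To *find* an object means to compute it in polynomial time if the data are rational. After scaling $c$, we assume $\alpha=1$.

## 2 The discretized subproblem and its branch-and-cut trees

### 2.1 Integer programming formulation

We put $y=x+d$, $s_v=1-2x_v\in\{\pm1\}$ and $\delta_v=s_v(y_v-x_v)$. For $y\in[0,1]^V$ we have $\delta_v=|d_v|$. Up to a constant in the objective, the linear relaxation is

$$
\min_{y,\beta}\ f(y,\beta):=c^Ty+\beta(E)
\quad\text{s.t.}\quad y\in[0,1]^V,\quad \beta_{uv}\ge|y_u-y_v|,\quad \delta(V)\le\Delta .
\tag{LP}
$$

We write $f(y)$ if $\beta_{uv}=|y_u-y_v|$ on all edges. The optimal value of (LP) is $z_{\rm LP}$, and the optimal value over binary $y$ is $z_{\rm IP}$.

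### 2.2 Branching and valid inequalities

*Capacity branching* chooses a set $G\subseteq V$ and an integer $k$, and creates two children with $\delta(G)\le k$ and $\delta(G)\ge k+1$. Branching on a single cell is the case $|G|=1$.

Let $x$ be constant on $G$. Choose a grid path for each unordered pair of cells in $G$, and let $w_e$ be the number of chosen paths through the edge $e$. A binary $y$ separates $\delta(G)(|G|-\delta(G))$ pairs, and the path of each separated pair contains a jump. Hence

$$
w^T\beta\ge\delta(G)\bigl(|G|-\delta(G)\bigr). \tag{1}
$$

At a node with the bounds $k_1\le\delta(G)\le k_2$, concavity gives the linear inequality

$$
w^T\beta\ge(|G|-k_1-k_2)\,\delta(G)+k_1k_2 . \tag{2}
$$

We call (2) a *complete-graph cut*. In [1, Section 5.1.1], $G$ is connected, the paths are shortest paths in $G$, $k_1=0$, and a big-M term handles the upper bound.

Imposing (2) for all choices of paths amounts to replacing its left side by

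$$
\Sigma_\beta(G):=\sum_{\{u,v\}\subseteq G}\operatorname{dist}_\beta(u,v).
$$

For a given $G$, these cuts can therefore be separated by shortest-path computations.

**Definition 1.** A branch-and-cut tree has *accuracy* $\eta$ if there is a feasible binary point $\hat y$ such that the linear program at every leaf is infeasible or has value at least $f(\hat y)-\eta$.

Such a tree proves that $f(\hat y)\le z_{\rm IP}+\eta$.

## 3 Structure of the fractional component

We first express the cost of rounding as a directed cut. We then show that cheap rounding can only fail in the presence of many intersecting paths. From these paths we extract the sets on which we branch.

### 3.1 Residual capacities and rounding

The first assertion of the next lemma is essentially Theorems 3 and 4 of [1].

**Lemma 1.** *Let $(y^*,\beta^*)$ be an optimal vertex of (LP) such that $F=\{v:0<y_v^*<1\}$ is nonempty. Then $y^*$ has a single value $p$ on $F$, the capacity constraint is tight, and $s(F)\neq0$. One can find capacities $r\ge0$ with $r(u,v)+r(v,u)=2$ and the following properties.*

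*(a) Every feasible point of (LP) satisfies $f(y,\beta)\ge z_{\rm LP}+R(y,\beta)$, where*
$$
R(y,\beta):=\tfrac12\sum_{(u,v)}r(u,v)\,(\beta_{uv}+y_u-y_v).
$$

*(b) For $S\subseteq F$, let $y^S$ equal $1$ on $S$, $0$ on $F\setminus S$ and $y^*$ elsewhere. The number $p\,s(F)$ is an integer. If $s(S)=p\,s(F)$, then $y^S$ is feasible and $f(y^S)=z_{\rm LP}+r(S,F\setminus S)$.*

*Proof.* Optimality gives $\beta^*_{uv}=|y_u^*-y_v^*|$. Shift each distinct fractional value of $y^*$ by its own small amount. The absolute differences and $\delta(V)$ depend affinely on these shifts. If there are two fractional values, or if $s(F)=0$, or if the capacity constraint is slack, then some nonzero shift and its negative are both feasible. This is impossible at a vertex.

Let $r(u,v)/2$ be optimal multipliers of the constraints $\beta_{uv}+y_u-y_v\ge0$. Since $\beta_{uv}$ has cost $1$, we have $r(u,v)+r(v,u)=2$. Duality gives the identity

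$$
f(y,\beta)=z_{\rm LP}+R(y,\beta)+\mu(\Delta-\delta(V))+\sum_v\bigl(a_vy_v+b_v(1-y_v)\bigr)
$$

with $\mu,a_v,b_v\ge0$. This proves (a). All summands after $z_{\rm LP}$ vanish at $(y^*,\beta^*)$. In particular, $a_v=b_v=0$ on $F$, and $r(u,v)=0$ if $y_u^*>y_v^*$.

The point $y^S$ uses the capacity $\Delta+s(S)-p\,s(F)$, so $p\,s(F)$ is an integer. If $s(S)=p\,s(F)$, only $R$ contributes to the identity. It equals the capacity of the arcs from the ones to the zeros of $y^S$. Any such arc that is not inside $F$ has $y_u^*>y_v^*$ and thus capacity zero. ∎

We keep $F$, $p$ and $r$ fixed for the rest of this section. The *width* of a linear order of $X\subseteq V$ is the largest value of $r(S,X\setminus S)$ over its initial segments $S$.

**Lemma 2.**

*(a) From an order of $F$ of width $W$, one can find a feasible binary point of value at most $z_{\rm LP}+W$.*

*(b) For every $X\subseteq V$, one can find an order of width at most $4\sqrt{|X|}+4$.*

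*(c) With $q=\min\{p,1-p\}$, one can find a feasible binary point of value at most $z_{\rm LP}+16\sqrt q\,N+8$.*

*Proof.* (a) Along the initial segments, $s(S)$ moves from $0$ to $s(F)$ in steps of $\pm1$. It therefore attains the integer $p\,s(F)$, and Lemma 1(b) applies.

(b) Let $\ell=\lceil\sqrt{|X|}\rceil$ and divide the grid into vertical strips of $\ell$ columns. For one of the $\ell$ offsets, at most $|X|/\ell$ edges inside $X$ join different strips. Order the cells strip by strip, and row by row within a strip. At most $|X|/\ell+\ell+1\le2\sqrt{|X|}+2$ edges inside $X$ leave an initial segment. Each arc has capacity at most $2$.

(c) Let $k=\lfloor q^{-1/2}\rfloor$. Cover the grid by at most $k^2$ disjoint squares of side $\ell=\lceil N/k\rceil\le2\sqrt q\,N+1$. One square $Q$ satisfies $s(F\cap Q)/s(F)\ge k^{-2}\ge q$. Hence some initial segment $T$ of the row-by-row order of $Q$ has $s(F\cap T)=q\,s(F)$. At most $4\ell$ edges leave $T$. Apply Lemma 1(b) with $S=F\cap T$ if $q=p$, and with $S=F\setminus T$ otherwise. ∎

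Parts (a) and (b) bound the gap by the size of the fractional component.

**Corollary 1.** *One can find a feasible binary point of value at most $z_{\rm LP}+4\sqrt{|F|}+4\le z_{\rm LP}+8N$.*

### 3.2 Orders of small width and intersecting paths

**Definition 2.** Two paths *meet* if they share a cell. A *$\gamma$-weave* in $X\subseteq V$ is a finite family of simple directed paths in $X$ with weights $m(P)>0$ such that

1. every path has at least $\gamma N$ cells,
2. the paths through an arc $(u,v)$ have total weight at most $r(u,v)$, and
3. the sum of $m(P)m(P')$ over ordered pairs of meeting paths is at least $\gamma N^2$.

We will show that $F$ has an order of small width or contains a weave. The order is assembled from ordered partitions. The *cost* of an ordered partition $(Y_1,\dots,Y_k)$ is $\sum_{i<j}r(Y_i,Y_j)$. Costs add up when the parts are partitioned further. If we concatenate orders of the parts, the resulting width is at most the cost plus the largest width of a part.

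We need the planar dual. In this subsection we assume $N\ge2$ and extend the grid to size $N\times N$ with arcs of capacity zero. Let $o$ be the outer face. For $X\subseteq V$, let $r_X$ equal $r$ on arcs inside $X$ and zero elsewhere. A dual step across an edge into a face $\varphi$ has length $r_X(u,v)$, where $(u,v)$ is the orientation of that edge with $\varphi$ on its left.

The *depth* of $X$ is the largest dual distance from $o$ to a face. The *reverse depth* is the largest dual distance from a face to $o$, which is the depth after reversing all arcs. Neither increases when we pass to a subset of $X$.

**Lemma 3.** *Let $D,\tau>0$ and $0<\gamma\le\min\{D/(4N),\,\tau D/(4N^2)\}$. For every $X\subseteq V$, one can find a $\gamma$-weave in $X$ or an ordered partition of $X$ with cost at most $\tau N/D$ into at most $N/D+1$ parts of depth at most $2D+4$.*

*Proof.* Let $\psi(\varphi)$ be the dual distance from $o$ to $\varphi$ with respect to $r_X$. Then $\psi\le N$. The values of $\psi$ differ by at most $2$ on adjacent faces and by at most $4$ on the faces at one cell. Let $h(v)$ be the smallest value of $\psi$ on the faces at $v$. Adjacent cells share a face, so $h$ changes by at most $4$ along an edge.

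Put $X_k=\{v\in X:h(v)\ge kD\}$ and $S_0=X$. For $k\ge1$, let $S_k$ minimize $r(S,X\setminus S)$ subject to $X_{k+1}\subseteq S\subseteq X_k$. These sets are nested, and they are empty for $k>N/D$.

*Case 1: all the minima are smaller than $\tau$.* Order the parts $S_k\setminus S_{k+1}$ by decreasing $k$. An arc from an earlier to a later part leaves some $S_k$, so the cost is at most $\tau N/D$.

Let $Y=S_k\setminus S_{k+1}\subseteq X_k\setminus X_{k+2}$, and consider a shortest dual path from $o$ with respect to $r_X$. The $r_X$-length of each step is the increase of $\psi$. A step has positive $r_Y$-length only if it crosses an edge inside $Y$. In that case, $\psi$ lies in $[kD,(k+2)D+4]$ at both ends of the step. The $r_Y$-length of the path is therefore at most $2D+4$.

*Case 2: the minimum is at least $\tau$ for some $k$.* There is a flow of value $\tau$ inside $X$ from $X_{k+1}$ to $X\setminus X_k$. Decompose it into weighted simple paths. Along each path, $h$ drops by more than $D$, so each has at least $D/4$ cells.

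For $t\in[kD,kD+D/2)$, let $\Omega_t$ be the set of faces with $\psi>t$. It does not contain $o$. Orient its boundary with $\Omega_t$ on the left, and decompose the boundary into simple directed cycles. The winding numbers of these cycles add up to the indicator function of $\Omega_t$.

Let $P$ be a flow path from $a$ to $b$. A face $\varphi$ at $a$ has $\psi(\varphi)\ge(k+1)D$, so one of the cycles, say $Z$, encloses $\varphi$. All faces within $D/4$ horizontal steps of $\varphi$ belong to $\Omega_t$ and are enclosed by $Z$ as well. Thus $Z$ has at least $D/4$ cells. Some face at $b$ has $\psi<kD$. A shortest dual path from $o$ to this face avoids $\Omega_t$, so $Z$ does not enclose it. Consequently, $P$ meets $Z$.

Keep the cycles with at least $D/4$ cells, and weight each by the Lebesgue measure of the levels $t$ at which it occurs. The number of distinct sets $\Omega_t$ is at most the number of faces. An arc with left face $\varphi$ and right face $\varphi'$ receives weight at most $\max\{\psi(\varphi)-\psi(\varphi'),0\}$, which is at most its $r_X$-capacity. In particular, the cycles lie in $X$.

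By the above, the meeting pairs of a flow path and a cycle have total product weight at least $\tau D/2$. Delete one arc from each cycle, join the two families, and halve all weights. The result respects $r$, and its ordered meeting pairs have weight at least $\tau D/4$. It is a $\gamma$-weave. ∎

**Lemma 4.** *Let $Y\subseteq V$ have depth and reverse depth at most $D'$, and let $\ell\ge1$ be an integer. One can find an ordered partition of $Y$ with cost at most $(4D'+2)|Y|/\ell$ whose parts have at most $3\ell$ cells.*

*Proof.* A closed dual walk defines an integer function $g$ on the cells, up to an additive constant. We let $g(u)-g(v)$ be the number of steps across $uv$ into the left face of $(u,v)$, minus the number of opposite steps. This is consistent because the walk enters every face as often as it leaves it. By construction,

$$
\sum_{(u,v):\,g(u)>g(v)}r_Y(u,v)\ \le\ \text{the $r_Y$-length of the walk}. \tag{3}
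$$

Take a shortest-path tree from $o$ in the dual. The edges that it does not cross form a spanning tree $T$ of the grid. Root $T$ at a leaf, and repeatedly detach a minimal rooted subtree with at least $\ell$ cells of $Y$. We delete at most $|Y|/\ell$ edges, and each resulting component has at most $3\ell$ cells of $Y$.

Let $e$ be a deleted edge, with incident faces $\varphi$ and $\varphi'$. Consider two closed walks from $o$. The first follows the dual tree to $\varphi$, crosses $e$, and returns from $\varphi'$ along a shortest path. The second follows the dual tree to $\varphi'$ and returns along the same shortest path. Their total length is at most $4D'+2$. Let $g_e$ and $g_e'$ be their functions. The difference $g_e-g_e'$ changes by $\pm1$ across $e$ and does not change across any other edge of $T$.

Partition $Y$ by the values of all functions $g_e,g_e'$, and list the parts in decreasing lexicographic order. No part has cells on both sides of a deleted edge, so the parts have at most $3\ell$ cells. Along an arc from an earlier to a later part, one of the functions decreases. Summing (3) over all walks bounds the cost. ∎

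**Theorem 1.** *Let $0<\varepsilon\le1$, $\gamma=10^{-17}\varepsilon^{10}$ and $N\ge2/\gamma$. One can find an order of $F$ of width at most $\varepsilon N$ or a $\gamma$-weave in $F$.*

*Proof.* Set
$$
D=10^{-5}\varepsilon^3N,\qquad \tau=\frac{\varepsilon D^2}{9N},\qquad \ell=\lceil(\varepsilon N/30)^2\rceil .
$$
The hypothesis of Lemma 3 holds, and we have $D\ge18$ and $\varepsilon N\ge110$.

Apply Lemma 3 to $F$. Then apply it to each resulting part with all arcs reversed, and reverse the paths or the ordered partition that it returns. If a weave appears, we are done. Otherwise all parts have depth and reverse depth at most $2D+4$, and the total cost is at most $(N/D+2)\tau N/D\le\varepsilon N/3$.

Apply Lemma 4 to every part. This adds at most $(8D+18)N^2/\ell\le8100D/\varepsilon^2\le\varepsilon N/3$ to the cost. By Lemma 2(b), each final part has an order of width at most $4\sqrt{3\ell}+4\le\varepsilon N/3$. Concatenating these orders proves the claim. ∎

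### 3.3 Sets for the cutting planes

If $R(y,\beta)=O(N)$, a typical path of a weave has bounded $\beta$-length. Its short subpaths then have small $\beta$-length. The next theorem uses their intersections to find sets of cells with small average distance. The sets do not depend on $(y,\beta)$.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Let a $\gamma$-weave in $F$ with $\gamma\le1$ and an integer $2\le L\le\gamma N$ be given. One can find at most $4N^2/L^2$ disjoint nonempty sets $G_i\subseteq F$, with $x$ constant on each, such that*
$$
\sum_i|G_i|\ge\frac{\gamma^2N^2}{C}
\qquad\text{and}\qquad
\sum_i\frac{\Sigma_\beta(G_i)}{|G_i|}\le C\gamma^{-3}L\,\bigl(N+R(y,\beta)\bigr) \tag{4}
$$
*for every feasible point $(y,\beta)$ of (LP).*

*Proof.* All implied constants in this proof are absolute.

*Step 1: short subpaths.* Every path through a cell uses one of its arcs, so these paths have total weight at most $8$. The whole weave therefore has weight at most $8N/\gamma$. For a directed path $P$, telescoping gives
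$$
\beta(P)\le1+\sum_{(u,v)\in P}(\beta_{uv}+y_u-y_v).
$$
The summands are nonnegative and the weave respects $r$. Hence $\sum_Pm(P)\beta(P)\le8N/\gamma+2R(y,\beta)$.

Cover the cells of each path by subpaths with exactly $L$ cells, using no cell more than twice. We call these subpaths *segments* and give each the weight of its path. The segments through a cell have weight at most $16$, the ordered meeting pairs have weight at least $\gamma N^2$, and
$$
\sum_{P\text{ segment}}m(P)\beta(P)\le16N/\gamma+4R(y,\beta). \tag{5}
$$

*Step 2: localization.* Tile the grid with at most $4N^2/L^2$ squares $Q$ of side $L$. Let $\mathcal S_Q$ consist of the segments that intersect $Q$. They lie in the concentric square $3Q$ of side $3L$. Their total weight $m_Q$ thus satisfies $m_QL\le16\cdot9L^2$, that is, $m_Q\le144L$.

Let $\omega_Q\le m_Q^2$ be the weight of the ordered meeting pairs in $\mathcal S_Q$. Then $\sum_Q\omega_Q\ge\gamma N^2$. The squares with $\omega_Q<\gamma L^2/8$ contribute at most $\gamma N^2/2$, so $\Omega(\gamma N^2/L^2)$ squares have $\omega_Q\ge\gamma L^2/8$. Select at least one ninth of them such that the squares $3Q$ are disjoint.

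Fix a selected square. Let $\pi=m/m_Q$ be the normalized weight on $\mathcal S_Q$. Two independent samples from $\pi$ meet with probability $\kappa=\omega_Q/m_Q^2$, and
$$
\kappa=\Omega(\gamma),\qquad \kappa m_Q=\Omega(\gamma L). \tag{6}
$$

*Step 3: dependent random choice.* Let $\Gamma(P)$ be the set of segments in $\mathcal S_Q$ that meet $P$. Call an ordered pair $(P,P')$ *poor* if $\pi(\Gamma(P)\cap\Gamma(P'))<\kappa^2/16$.

Draw $P_0$ from $\pi$. The expectation of $\pi(\Gamma(P_0))^2$ is at least $\kappa^2$. Let $\zeta(P_0)$ be the $\pi\otimes\pi$-measure of the poor pairs inside $\Gamma(P_0)$. Its expectation is at most $\kappa^2/16$. So some $P_0$ satisfies $\pi(\Gamma(P_0))^2-8\zeta(P_0)\ge\kappa^2/2$, and we find it by trying all segments. The set $\mathcal B=\Gamma(P_0)$ has $\pi(\mathcal B)\ge\kappa/2$, and its poor pairs have measure at most $\pi(\mathcal B)^2/8$.

Let $\mathcal A$ consist of those $P\in\mathcal B$ whose poor partners in $\mathcal B$ have measure at most $\pi(\mathcal B)/4$. Markov's inequality gives $\pi(\mathcal A)\ge\pi(\mathcal B)/2\ge\kappa/4$.

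Put $\Lambda_Q=\sum_{P\in\mathcal S_Q}m(P)\beta(P)$ and $\lambda=\Lambda_Q/m_Q$. Any set of segments of $\pi$-measure at least $t>0$ contains a segment of $\beta$-length at most $\lambda/t$. Let $P,P'\in\mathcal A$. The segments in $\mathcal B$ that form a poor pair with neither of them have measure at least $\kappa/4$. One of these, say $P''$, has length at most $4\lambda/\kappa$. Some segment of length at most $16\lambda/\kappa^2$ meets both $P$ and $P''$, and the same holds for $P'$ and $P''$. Thus
$$
\operatorname{dist}_\beta(u,v)\le\beta(P)+\beta(P')+36\lambda/\kappa^2
\qquad\text{for all }u\in P,\ v\in P'. \tag{7}
$$

*Step 4: the set of cells.* Let the *load* of a cell be the weight of the segments in $\mathcal A$ through it. The loads add up to at least $\kappa m_QL/4$. Put $\xi=\kappa m_Q/(72L)$, so that $\xi=\Omega(\gamma)$ by (6). The cells of $3Q$ with load below $\xi$ contribute at most $\kappa m_QL/8$. As loads are at most $16$, there are $\Omega(\gamma L^2)$ cells with load at least $\xi$. Divide them by the value of $x$, and let $G$ be the larger class.

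For $u\in G$, let $b(u)$ be the smallest $\beta$-length of a segment in $\mathcal A$ through $u$. Then $b(u)\le\xi^{-1}\sum_{P\in\mathcal A,\,P\ni u}m(P)\beta(P)$, and so $\sum_{u\in G}b(u)\le L\Lambda_Q/\xi$. By (7), (6) and $|G|\le9L^2$,
$$
\frac{\Sigma_\beta(G)}{|G|}\le\frac{L\Lambda_Q}{\xi}+\frac{18|G|\Lambda_Q}{\kappa^2m_Q}=O(\gamma^{-2}L\Lambda_Q).
$$
The sets $G$ of different selected squares are disjoint, and so are the families $\mathcal S_Q$. Summing over these squares and using (5) gives (4). ∎

## 4 A mesh-independent branch-and-cut tree

We branch on whether each set from Theorem 2 is almost unchanged, almost completely changed, or split. The complete-graph cuts remove the branches in which many sets are split. In all other branches, a fixed fraction of the grid becomes almost determined. This can happen only a bounded number of times.

**Theorem 3.** *For every instance of (TR-IP) and every $0<\varepsilon\le1$, there is a tree of accuracy $\varepsilon\alpha N$ with $2^{O(\varepsilon^{-166})}$ nodes that uses only capacity branching and complete-graph cuts. The implied constant is absolute. For rational data, the tree and its feasible point can be computed in polynomial time per node.*

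*Proof.* Recall that $\alpha=1$. We achieve accuracy $2\varepsilon N$, which suffices. With $\gamma$ from Theorem 1 and $C$ from Theorem 2, set
$$
\rho=\frac{\gamma^2}{C},\qquad K=\frac{2^{15}}{\varepsilon^2\rho},\qquad \theta=\frac{\varepsilon}{K},\qquad L=\Bigl\lfloor\frac{\theta\rho\gamma^3N}{160\,C}\Bigr\rfloor .
$$
If $L<2$, then $N=O(\varepsilon^{-73})$, and complete enumeration takes $2^{O(\varepsilon^{-146})}$ nodes. So let $L\ge2$. Then $L\le\gamma N$ and $N\ge2/\gamma\ge16/\varepsilon$.

Let $\bar z$ denote the value of the best feasible binary point found so far. By Corollary 1, we can start with $\bar z\le z_{\rm LP}+8N$.

We build the tree in rounds. A node at which a round starts carries a set $U\subseteq V$ and target values $t\in\{0,1\}^U$. Its branching constraints imply
$$
\nu(y):=\sum_{v\in U}|y_v-t_v|\le\theta|U| . \tag{8}
$$
At the root, $U$ is empty.

*Step 1: an auxiliary instance.* The function $\nu$ is affine on $[0,1]^V$. Minimizing $f'=f+(K/N)\nu$ over the feasible set of the root is therefore, up to a constant, an instance of (LP) with a different cost vector. Let $z'\ge z_{\rm LP}$ be its value and $y^*$ an optimal vertex. By (8), every feasible point of the current node satisfies
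$$
f\ge f'-\varepsilon N\ge z'-\varepsilon N. \tag{9}
$$

If $y^*$ is binary, we use it to update $\bar z$. Otherwise, let $F,q,r,R$ belong to the auxiliary instance. We apply Lemma 2(c) and Theorem 1, and also Lemma 2(a) if Theorem 1 returns an order. We update $\bar z$ with the binary points obtained, noting that $f\le f'$.

If now $\bar z\le z'+\varepsilon N$, then the node has value at least $\bar z-2\varepsilon N$ by (9), and it becomes a leaf.

*Step 2: new sets.* Suppose that $\bar z>z'+\varepsilon N$. Then $y^*$ is fractional, Theorem 1 has returned a weave, and $16\sqrt q\,N+8>\varepsilon N$. The last inequality gives $q>2^{-10}\varepsilon^2$. Moreover,
$$
\frac KN\,q\,|F\cap U|\le\frac KN\,\nu(y^*)=z'-f(y^*)\le\bar z-z_{\rm LP}\le8N .
$$
Hence $|F\cap U|\le\rho N^2/4$.

Take the sets from Theorem 2, remove the cells of $U$, and discard every set that loses more than half of its cells. In total we lose at most $2|F\cap U|$ cells. The remaining sets, again called $G_i$, are disjoint from $U$ and satisfy
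$$
\sum_i|G_i|\ge\frac{\rho N^2}{2},\qquad
\sum_i\frac{\Sigma_\beta(G_i)}{|G_i|}\le2C\gamma^{-3}L(N+R)\le\frac{\theta\rho N}{80}(N+R). \tag{10}
$$

*Step 3: branching and cutting.* Let $k_i=\lfloor\theta|G_i|\rfloor$. For each $i$, two capacity branchings distinguish the cases
$$
\delta(G_i)\le k_i,\qquad k_i+1\le\delta(G_i)\le|G_i|-k_i-1,\qquad \delta(G_i)\ge|G_i|-k_i .
$$
In the middle case we call $G_i$ *split*. If the middle range is empty, that branch is infeasible. Otherwise we add the cuts (2), which give
$$
\Sigma_\beta(G_i)\ge(k_i+1)(|G_i|-k_i-1)\ge\theta|G_i|^2/2 . \tag{11}
$$

Consider a node reached after branching on all the $G_i$. If its split sets have at least $\rho N^2/4$ cells in total, then (10) and (11) give $R\ge9N$ at each of its feasible points. By the first inequality in (9) and Lemma 1(a) for the auxiliary instance,
$$
f\ge z'+R-\varepsilon N\ge z_{\rm LP}+8N\ge\bar z .
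$$
This node becomes a leaf.

Otherwise, the sets that are not split have at least $\rho N^2/4$ cells. We add them to $U$, with $t=x$ on the sets of the first case and $t=1-x$ on those of the third. This preserves (8), and we start a new round at the node.

*Step 4: size.* Since $|U|\le N^2$, a path from the root passes through at most $4/\rho+1=O(\varepsilon^{-20})$ rounds. Each round adds at most $8N^2/L^2=O(\varepsilon^{-146})$ to the depth. The tree thus has depth $O(\varepsilon^{-166})$. As $\bar z$ never increases, every feasible leaf has value at least $\bar z-2\varepsilon N$ at the end. Each round consists of one linear program and the constructions of Section 3. ∎

**Remark 1.** The number of cuts needed at a leaf is independent of $N$ as well. Optimal dual multipliers, or a certificate of infeasibility, combine the inequalities (2) for one split set into a single inequality. Its weights $w$ are a convex combination of path choices.

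## 5 Lower bounds

We now show that Theorem 3 fails if either of its two tools is removed.

**Example 1.** Let $a\ge4$ be even, $N=9a$ and $M=3a$. The grid consists of three tiles of size $3a\times3a$ in a row, and $Q_i$ is the central $a\times a$ square of the $i$-th tile. Let $x=0$, $\alpha=1$ and $\Delta=3a^2/2$. Let $c=-6/a$ on the three squares and $c=1/a$ elsewhere. As $a$ varies, these instances discretize a single control subproblem with a bounded, piecewise constant gradient.

Suppose that a binary $y$ has $k_i$ ones in $Q_i$. They occupy at least $2\sqrt{k_i}$ rows and columns in total. Each of these lines continues for $a$ cells on both sides of $Q_i$ within the tile. On each side, either all $a$ cells are ones or the line has a jump on the way from a one in $Q_i$. Both cases cost at least $1$. Hence
$$
f(y)\ge\sum_{i=1}^3\bigl(4\sqrt{k_i}-6k_i/a\bigr).
$$
The right side is concave. Up to symmetry, the vertices of $\{0\le k_i\le a^2,\ \sum_i k_i\le\Delta\}$ are $(0,0,0)$, $(a^2,0,0)$ and $(a^2,a^2/2,0)$. It follows that $z_{\rm IP}\ge(2\sqrt2-5)a$.

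Let $y^0$ equal $1/2$ on the squares and $0$ elsewhere, and let $\beta^0_{uv}=|y^0_u-y^0_v|$. This point is feasible for (LP) and has value $-3a$. We note that
$$
-3a+a/3<z_{\rm IP}-N/20 . \tag{12}
$$

For the first lower bound we allow more cuts than in Theorem 3. The bounding-box cuts of [1] rest on [1, Lemma 1]. It states that, for a rectangle $B$ with side lengths $n_1,n_2$ and edge set $E(B)$, every binary point satisfies
$$
\beta(E(B))\ge I_B(y(B)),\qquad I_B(k)=\min\{\sigma(k),\,n_1,\,n_2,\,\sigma(|B|-k)\}. \tag{13}
$$
Here $\sigma(k)=\lfloor\sqrt k\rceil+\lceil\sqrt k\rceil\le\sqrt{8k}$, where $\lfloor\cdot\rceil$ rounds to the nearest integer.

Fix one inequality of the form (1) or (13). A *derived cut* at a node is any linear inequality that holds whenever $y$ is binary and feasible at the node and $\beta$ satisfies the fixed inequality. This includes (2) and big-M formulations.

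**Theorem 4.** *Consider a tree of accuracy $N/20$ for Example 1.*

*(a) If it branches on single cells, it has at least $2^{N/1500}$ nodes, even if all derived cuts are added at every node.*

*(b) If it uses no cuts, it has at least $N/100$ nodes, even if it may branch on arbitrary integer linear forms in $(y,\beta)$.*

*Proof.* By (12), no leaf contains a point of value at most $-3a+a/3$.

(a) Consider a node at which $j\le a/156$ cells are fixed. Set $j$ further cells in each square to zero, and let $J$ consist of all these cells, so that $|J|\le4j$. Let $y$ take the prescribed values on $J$ and equal $y^0$ elsewhere. Put $\beta_e=\beta_e^0+3|e\cap J|$. Then $\beta_{uv}\ge|y_u-y_v|$ and
$$
f(y,\beta)\le-3a+13|J|\le-3a+a/3 .
$$
We show that this point is feasible and satisfies all derived cuts. Then no such node is a leaf, and (a) follows.

Let $F_i=Q_i\setminus J$. For a chosen index $i$, define a random binary point $Y$ that equals $y$ outside $F_1\cup F_2\cup F_3$. A fair coin selects one of the two sets other than $F_i$. An independent fair coin selects one part of a fixed, balanced bipartition of $F_i$. The selected cells are set to one and the others to zero. The point $Y$ has at most $j+(a^2-j)+a^2/2=\Delta$ ones. So it is feasible at the node, and its mean is $y$.

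Write the fixed inequality as $w^T\beta\ge I(y)$, where we may assume $w\ne0$. It suffices to choose $i$ such that $\mathbb E\,I(Y)\le w^T\beta$. Indeed, $(y,\beta)$ is then the mean of the points
$$
\bigl(Y,\ \beta+(I(Y)-\mathbb E\,I(Y))\,w/\|w\|^2\bigr),
$$
all of which satisfy the fixed inequality.

Unless both $u$ and $v$ lie in $F_i$, we have
$$
\mathbb E|Y_u-Y_v|\le\operatorname{dist}_\beta(u,v). \tag{14}
$$
If one of two distinct cells is in $J$, or if they lie in different squares, their distance is at least $1$. In the remaining cases the left side equals $|y_u-y_v|$. If $u\in F_i$ and $v\in F_{i'}$ with $i'\ne i$, then (14) has slack at least $1/2$.

For inequality (1), choose $i$ such that $g=|G\cap F_i|$ is smallest. The pairs inside $G\cap F_i$ contribute at most $g^2/4$ to $I(Y)=\sum_{\{u,v\}\subseteq G}|Y_u-Y_v|$. The total slack in (14) is at least $g^2$. Thus $\mathbb E\,I(Y)\le\Sigma_\beta(G)\le w^T\beta$.

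For inequality (13), suppose first that $B$ misses some square $Q_i$. With this choice of $i$, we apply (13) to $Y$ and sum (14) over the edges of $B$.

Now suppose that $B$ meets all three squares, in $h$ rows and a total of $b$ columns. Each of these rows contributes at least $2$ to $\beta^0(E(B))$. If $B$ has only $h$ rows, then $I_B\le h$ and we are done. Otherwise each of the $b$ columns contributes at least $1/2$. With $j_B=|J\cap B|$, we obtain
$$
\beta(E(B))\ge2h+\tfrac b2+3j_B\ge2\sqrt{hb}+\sqrt{8j_B}\ge\sqrt{8\,y(B)}\ge\mathbb E\,I_B(Y(B)).
$$
The third step uses $y(B)\le hb/2+j_B$, and the last uses Jensen's inequality.

(b) Let the tree have $T$ inner nodes, and put $Q=Q_1\cup Q_2\cup Q_3$. For $J\subseteq Q$, let $y$ equal $1/2$ on $Q\setminus J$ and zero elsewhere, and let $\beta_{uv}=|y_u-y_v|$. This point is feasible for (LP) and has value at most $-3a+3|J|$.

Modulo $2$, the vector $2(y,\beta)$ depends linearly on the indicator vector of $Q\setminus J$. Requiring all $T$ branching forms to be integral at $(y,\beta)$ is therefore a system of $T$ linear equations over $\mathbb F_2$ for the indicator vector of $J$. It has the solution $J=Q$, and hence a solution with $|J|\le T$. The corresponding point satisfies one side of every disjunction, so it belongs to a leaf. Thus $3T>a/3$, which gives $T>N/81$. ∎

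## 6 Conclusion

The cutting plane that Manns and Severitt derive from a fully connected graph, taken with general sets and paths, makes the size of the tree independent of the mesh once it is combined with capacity branching. No choice of single cells to branch on achieves this with the same cuts.

The bound in Theorem 3 is far too large for practical use, and we have not optimized its exponent. The proof does suggest a rule for experiments: branch on the capacity used in well-connected pieces of the fractional component, and choose the paths of the cuts as shortest paths for the current $\beta$.

Our result concerns a fixed absolute tolerance and makes no claim about exact solution. The best dependence on $\varepsilon$ remains open, as does the extension to more than two control values. The proof of Theorem 1 relies on planar duality and does not apply to three-dimensional grids.

## References

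[1] P. Manns and M. Severitt. On discrete subproblems in integer optimal control with total variation regularization in two dimensions. arXiv:2403.09213.

[2] S. Leyffer and P. Manns. Sequential linear integer programming for integer optimal control with total variation regularization. arXiv:2106.13453.

[3] P. Manns and A. Schiemann. On integer optimal control with total variation regularization on multi-dimensional domains. arXiv:2212.12226.

[4] M. Severitt and P. Manns. Efficient solution of discrete subproblems arising in integer optimal control with total variation regularization. arXiv:2206.01642.

[5] R. Baraldi and P. Manns. Domain decomposition for integer optimal control with total variation regularization. arXiv:2410.15672.

[6] D. Yang, S. Leyffer, and M. Bakenhus. Augmentation algorithms for integer programs with total variation-like regularization. arXiv:2508.05822.

[7] R. Baraldi, P. Manns, L. Mösezahl, and M. Severitt. Randomization and performance improvement for integer optimal control with total variation regularization. arXiv:2608.10624.

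[8] C. Buchheim, A. Grütering, and C. Meyer. Parabolic optimal control problems with combinatorial switching constraints, Part III: Branch-and-bound algorithm. 2024.

[9] K. Fox, P. N. Klein, and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. arXiv:1504.08008.

[10] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

[11] N. Sensen. Lower bounds and exact algorithms for the graph partitioning problem using multicommodity flows. *ESA*, 2001.

[12] N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory Ser. B* 62, 1994.

[13] C. Chekuri, A. Ene, and M. Pilipczuk. Constant congestion routing of symmetric demands in planar directed graphs. *SIAM J. Discrete Math.* 32, 2018.

[14] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.

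[15] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Inform. Process. Lett.* 13, 1981.

[16] J. Fox and B. Sudakov. Dependent random choice. *Random Structures Algorithms* 38, 2011.

[17] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Math. Program.* 6, 1974.

[18] S. Dantchev, N. Galesi, A. Ghani, and B. Martin. Depth lower bounds in Stabbing Planes for combinatorial principles. *STACS*, 2022.

[19] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. *Combinatorica* 42, 2022.
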